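# The Sample Complexity of Routing Between Perturbation Types

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to defend against several perturbation types is to train a specialist for each type and a router that chooses among them. We ask how much more data the router can need than the specialists, and answer this for balanced mixtures of two isotropic Gaussians in $\mathbb R^d$ with known variance. Suppose that an $\ell_p$ specialist and an $\ell_q$ specialist ($p<q$) can each be learned from $m\le d$ labeled samples, and that some classifier withstands both attacks. In the worst case over means and radii, and up to polylogarithmic factors, the pipeline needs $m^{1-\gamma}d^{\gamma}$ samples, where

$$\gamma=\gamma(p,q)=\max\{\min(1,2/q),\ \min(1/2,1/p)\}.$$

The upper bound gives up an arbitrarily small fixed fraction of the radii, and a factor of three plus a small constant in the error. The lower bound holds for all classifiers once $m$ and $d/m$ exceed a constant, even if the radii are divided by a large constant. In particular, when the specialists need $O(1)$ samples, the worst-case cost is $\tilde\Theta(\sqrt d)$ for $(\ell_1,\ell_\infty)$ and $\tilde\Theta(d)$ for $(\ell_1,\ell_2)$. Both bounds follow from an approximate characterization of robust learnability for each individual mean vector.

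## 1 INTRODUCTION

Models trained against one $\ell_p$ attack are often vulnerable to another. Maini et al. [2022] proposed PROTECTOR, in which a perturbation classifier $C_{adv}$ forwards each input to a specialist trained against one perturbation type. In their experiments this router is a small network trained for five epochs. In their Gaussian analysis the distribution is known, so the router costs no data at all.

A specialist may rely on any feature that survives its own attack. The router has a different task: it must distinguish a positive example under one attack from a negative example under another. This leads to the following question.

*If there is enough data to learn every specialist, and a robust pipeline exists, how much more data can it take to learn the router?*

We work in the Gaussian model of Maini et al., with an arbitrary unknown mean. Our contributions are as follows.

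1. **A characterization for every mean (Theorem 1).** For convex perturbation types invariant under permutations and sign changes, learning from $n$ samples behaves like classification with an explicit *effective mean*. One learner competes with all learners that are told the mean up to a signed permutation. It pays a factor $O(\log^2d)$ in samples, a small fraction of the radii, and, for $k$ types, a factor $k(k+1)/2$ plus a small constant in error.
2. **The exact worst-case exponent (Theorems 2 and 3).** With the same tolerances, the router costs $\tilde\Theta(m^{1-\gamma}d^\gamma)$ samples. The exponent is positive for every $p<q$. For a fixed list of more than two norms, it is determined by the two smallest values of $p$.
3. **The tolerance in the radii is necessary (Proposition 4).** Without it, $(\ell_1,\ell_\infty)$ can require $\Omega(d/\log d)$ samples while the specialists need $O(1)$.

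## 2 RELATED WORK

**Multiple perturbation types.** Tramèr and Boneh [2019] give distributions on which each of two attacks can be resisted but their union cannot. Maini et al. [2022] give one on which routing succeeds. Both analyses assume a known distribution. We study the case where a jointly robust classifier exists and the obstacle is lack of data.

**Robust sample complexity.** Schmidt et al. [2018] prove a $\tilde\Omega(\sqrt d)$ gap between standard and $\ell_\infty$-robust learning of Gaussians. Bhagoji et al. [2019] find the optimal classifier against one symmetric convex perturbation set, and the optimal learner under a Gaussian prior. Dan et al. [2020] obtain minimax excess risk of order $d/n$ for one norm at a fixed adversarial signal-to-noise ratio. Distribution-free bounds linear in the VC dimension are also known [Montasser, 2026; Hanneke and Shaeiri, 2026].

These results average over distributions or take the worst one in a class. Comparing a router with its specialists requires upper and lower bounds at the *same* mean, for a nonconvex threat model. To our knowledge, Theorem 1 is new even for a single norm.

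**Techniques.** Lower bounds by coupling the two classes come from Bhagoji et al. [2019], and the use of posterior predictive distributions from Schmidt et al. [2018]. One of our two hard instances adds a sparse feature to the latter's example. Our router adapts the pairwise testing of convex hypotheses of Goldenshluger et al. [2015].

Competing with a learner that knows the parameters up to permutation is standard in compound decision theory [Hannan and Robbins, 1955]. Appendix B.2 uses an elementary version of the approximate independence proved by Han and Niles-Weed [2024]. The coupling in Appendix B.3 is a one-dimensional relative of the $L^\infty$ transport bounds of Khudiakova et al. [2024].

## 3 LEARNABILITY AGAINST MULTIPLE PERTURBATION TYPES

### 3.1 PROBLEM SETTING

**Data.** The label $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,I_d)$. Any known variance reduces to this by scaling. We write $L=1+\log d$, $Q$ for the standard Gaussian upper tail, and $\operatorname{dist}$ for Euclidean distance.

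**Perturbations.** A *type* is a nonempty compact convex set invariant under signed permutations of the coordinates, such as an $\ell_p$ ball. For types $A_1,\dots,A_k$, let

$$\Delta=\bigcup_iA_i,\qquad K_{ij}=\tfrac12(A_i+A_j).$$

The robust error of a classifier $f$ is $R_\mu(f;\Delta)=\Pr[\exists\,\delta\in\Delta:f(x+\delta)\ne y]$. Its infimum over Borel classifiers is $R^*_\mu(\Delta)$. A *pipeline* has the form $f(z)=M_{C_{adv}(z)}(z)$, with specialists $M_1,\dots,M_k$ and router $C_{adv}$.

**Learning.** A learner maps $n$ clean labeled samples to a classifier, possibly at random. It may generate any number of adversarial examples from these samples. We measure the difficulty of a mean $\mu$ by

$$r_n(\mu;\Delta)=\inf_{\text{learners}}\ \max_{\pi}\ \mathbb E\,R_{\pi\mu}(\hat f;\Delta),$$

where $\pi$ ranges over signed permutations and the samples are drawn with parameter $\pi\mu$. These learners know the list of feature strengths, but not their positions or signs. The learner in our upper bounds knows nothing about $\mu$.

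### 3.2 THE EFFECTIVE MEAN

For a resolution $\tau>0$, let $J=\{i:|\mu_i|\le\tau\}$ be the set of weak features, and define

$$\psi_\tau(\mu)_i=\begin{cases}|\mu_i|,&i\notin J,\\[2pt] \dfrac1{\tau|J|}\sum_{j\in J}\mu_j^2,&i\in J.\end{cases}$$

Strong features are kept. Weak features are shrunk because their signs are uncertain, and averaged because their positions are uncertain.

**Theorem 1 (Effective mean).** *For every $\xi\in(0,\frac12)$ there is $C=C(\xi)$ such that the following hold for all $d$ and all types $A_1,\dots,A_k$.*

*(a) If $n\ge1$ and $\tau^2\le1/(CnL)$, then for every $\mu$,*

$$r_n(\mu;\Delta)\ge\max_{i\le j}Q\big(\operatorname{dist}(\psi_\tau(\mu),K_{ij})\big)-\xi.$$

*(b) For $n\ge C$, there is a learner that outputs a pipeline $\hat f$ of linear (possibly constant) specialists such that, for every $\mu$ and every $\tau^2\ge CL/n$,*

$$\mathbb E\,R_\mu(\hat f;(1-\xi)\Delta)\le\sum_{i\le j}\Big[Q\big(\operatorname{dist}(\psi_\tau(\mu),K_{ij})\big)+\xi\Big].$$

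Taking the same $\tau$ in both parts shows that, with $O_\xi(nL^2)$ samples, this learner has error at most $\binom{k+1}2(r_n(\mu;\Delta)+2\xi)$ against $(1-\xi)\Delta$.

The diagonal sets $K_{ii}=A_i$ govern the specialists. The off-diagonal sets account for the router. The proof is in Appendix B.

## 4 THE COST OF THE ROUTER

### 4.1 HOW MUCH DATA SUFFICES

**Theorem 2 (Upper bound).** *For every $\xi\in(0,\frac12)$ there is $C=C(\xi)$ with the following property. Let $A_1,\dots,A_k$ be $\ell_{p_i}$ balls of any radii, with $k\ge2$ and $1\le p_1<\dots<p_k\le\infty$, and let $\gamma=\gamma(p_1,p_2)$. There is a learner such that, for every $\mu$, every $1\le m\le d$ and every*

$$n\ge CL^2\,m^{1-\gamma}d^\gamma,$$

*the pipeline it outputs from $n$ samples satisfies*

$$\mathbb E\,R_\mu(\hat f;(1-\xi)\Delta)\le\binom{k+1}2(\bar r+\xi),\qquad \bar r=\max\Big\{R^*_\mu(\Delta),\ \max_ir_m(\mu;A_i)\Big\}.$$

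The proof is in Appendix C.

**Note.** Previously trained specialists $M_i$ can be kept frozen, by routing each input to a specialist that agrees with $\hat f$. Under an attack of type $i$, this is correct whenever $\hat f$ and $M_i$ are both correct. The error therefore grows by at most $\sum_iR_\mu(M_i;A_i)$, and the extra samples are used only by the router.

### 4.2 HOW MUCH DATA IS NECESSARY

**Theorem 3 (Lower bound).** *Fix $1\le p<q\le\infty$, $\xi\in(0,\frac12)$ and $\Lambda\ge1$, and let $\gamma=\gamma(p,q)$. There is $C=C(p,q,\xi,\Lambda)$ such that, whenever $C\le m\le d/C$, some mean $\mu$, $\ell_p$ ball $A$ and $\ell_q$ ball $B$ satisfy:*

1. *$r_m(\mu;A)\le\xi$ and $r_m(\mu;B)\le\xi$;*
2. *some linear classifier has robust error at most $\xi$ against $A\cup B$;*
3. *$r_n(\mu;(A\cup B)/\Lambda)\ge\frac12-\xi$ for all $1\le n\le m^{1-\gamma}d^\gamma/(CL^3)$.*

The proof is in Appendix D. Further balls can be added inside $A$ without affecting these conclusions, so the exponent in Theorem 2 is optimal for every $k$. Table 1 lists its three regimes.

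**Table 1:** The worst-case exponent for $p<q$.

| Range | $\gamma(p,q)$ | Examples |
|---|---|---|
| $q\le2$ | $1$ | $(\ell_1,\ell_2)$ |
| $2\le q\le\max(4,2p)$ | $2/q$ | $(\ell_1,\ell_3)$ |
| $q\ge\max(4,2p)$ | $\min(1/2,1/p)$ | $(\ell_1,\ell_\infty)$, $(\ell_2,\ell_\infty)$ |

Thus the most dissimilar pair of norms is not the most expensive one. Adding $\ell_2$ to $\{\ell_1,\ell_\infty\}$ raises the exponent from $1/2$ to $1$.

**Example.** Maini et al. use the mean $(\alpha,\eta,\dots,\eta)\in\mathbb R^{d+1}$ with $\eta=\alpha/\sqrt d$. Their $\ell_1$ radius is slightly above $\alpha$, and their router reads only the first coordinate. Take instead the radii $\epsilon_1=3\alpha$ and $\epsilon_\infty=\eta/2$, with $\alpha=d^{1/4}\log d$.

By Theorem 1(b), each specialist is learnable from $O(1)$ samples. The sum of the weak features withstands both attacks. However, $\psi_{4\eta}(\mu)=(\alpha,\eta/4,\dots,\eta/4)$ lies in the average of the two balls. By Theorem 1(a), every learner stays near chance against the union until it has $\Omega(\sqrt d/\log^3d)$ samples.

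**Proposition 4 (No tolerance in the radii).** *For every $\xi\in(0,\frac12)$ there are constants $m$ and $C$ such that, for all large odd $d$, some $\mu$, $\ell_1$ ball $A$ and $\ell_\infty$ ball $B$ satisfy*

$$\max\{r_m(\mu;A),\ r_m(\mu;B),\ R_\mu^*(A\cup B)\}\le\xi,$$

*while $r_n(\mu;A\cup B)\ge\frac12-\xi$ for all $1\le n\le d/(CL)$.*

## 5 CONCLUSION

In the Gaussian model, a router can need polynomially more labeled data than its specialists, and $\gamma(p,q)$ is the exact worst-case exponent when a small loss in the radii is allowed. We have not determined the logarithmic factors or treated anisotropic noise. The lower bounds are worst-case statements and make no prediction about a particular image dataset.

## A PRELIMINARIES

**Notation.** Absolute values, products and inequalities of vectors are taken coordinatewise. We write $\mathbf 1_J$ for the indicator vector of $J$, and $h_K(w)=\max_{a\in K}\langle w,a\rangle$. The map $\Pi_J$ replaces the coordinates in $J$ by their average. With $\phi_\tau(\mu)=\min(|\mu|,\mu^2/\tau)$, we have $\psi_\tau(\mu)=\Pi_J\phi_\tau(\mu)$.

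**Basic facts.** Let $K$ be a type.

**(F1)** The function $\operatorname{dist}(\cdot,K)$ is convex and invariant under signed permutations. It therefore does not increase when coordinates shrink in absolute value, or when $\Pi_J$ is applied. The same holds for $\ell_p$ norms. For $\tau'\le\tau$ we have $\psi_\tau(\mu)\le\Pi_J\psi_{\tau'}(\mu)$, where $J$ is the weak set at resolution $\tau$. Hence

$$\operatorname{dist}(\psi_\tau(\mu),K)\le\operatorname{dist}(\psi_{\tau'}(\mu),K).\tag{1}$$

**(F2)** We have $\operatorname{dist}(u,K)=\max_{\|w\|_2\le1}\{\langle w,u\rangle-h_K(w)\}$. If $\kappa$ is the projection of $u$ onto $K$, the maximum is attained at the *residual direction* $(u-\kappa)/\|u-\kappa\|_2$, taken to be $0$ when $u\in K$. If $u\ge0$, uniqueness of the projection gives $0\le\kappa\le u$, and $\kappa$ is constant on any set of coordinates where $u$ is constant.

**(F3)** For $\rho,t\ge0$ and $\frac12\le\lambda\le1$,

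$$Q(\lambda\rho-t)\le Q(\rho)+\frac{1-\lambda}2+\frac t2.$$

This follows from $|Q'(z)|\le\frac12$ and $|zQ'(z)|\le\frac14$.

**Lemma 1 (Coupling).** *For any balanced binary distribution and any coupling $(x^+,x^-)$ of its two classes, every classifier has robust error at least $\frac12\Pr[x^+-x^-\in2K_{ij}]$ against $\Delta$. In particular, $R^*_\mu(\Delta)\ge Q(\operatorname{dist}(\mu,K_{ij}))$.*

*Proof.* If $x^+-x^-=a+b$ with $a\in A_i$ and $b\in A_j$, both points can be moved to $x^+-a=x^-+b$. The classifier is wrong there for one of them.

For the second claim, let $\kappa$ be the projection of $\mu$ onto $K_{ij}$. A maximal coupling of $\mathcal N(\pm(\mu-\kappa),I)$ gives $x^+-x^-=2\kappa$ with probability $2Q(\|\mu-\kappa\|_2)$. ∎

**Lemma 2 (Decision rule for $C_{adv}$).** *Any unit vectors $w_{ij}=w_{ji}$ determine a pipeline $f$ with specialists $M_i(z)=\operatorname{sgn}\langle w_{ii},z\rangle$ such that, for all $\mu$,*

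$$R_\mu(f;\Delta)\le\sum_{i\le j}Q\big(\langle w_{ij},\mu\rangle-h_{K_{ij}}(w_{ij})\big).$$

*Proof.* Let $E=\{x:\langle w_{ij},x\rangle>h_{K_{ij}}(w_{ij})\text{ for all }i,j\}$. Let $C_{adv}(z)$ be the least $i$ with $z\in(E\cup-E)+A_i$, or $1$ if there is none.

Suppose that $yx\in E$ and $z=x+a_j$ with $a_j\in A_j$. The router then selects some $i$ with $z=y'x'+a_i$, where $x'\in E$, $a_i\in A_i$ and $y'=\pm1$. If $y'=-y$, then $yx+x'=y(a_i-a_j)\in2K_{ij}$, which contradicts the definition of $E$. So $yz=x'+ya_i$, and $\langle w_{ii},yz\rangle>0$.

The pipeline is thus robustly correct whenever $yx\in E$, even if $i\ne j$. A union bound finishes the proof. ∎

## B THE EFFECTIVE MEAN (THEOREM 1)

Appendix B.1 constructs the learner for part (b). For part (a), Appendix B.2 makes the weak features independent, Appendix B.3 couples a single weak feature across the two classes, and Appendix B.4 assembles the attack. Throughout, $\psi=\psi_\tau(\mu)$.

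### B.1 THE LEARNER

**Construction.** Set $\nu=\xi/3$, $\lambda=(1-\nu)^2$, $n'=\lfloor n/2\rfloor$ and $\theta=\sqrt{2\log(2d/\nu)/n'}$. Averaging $yx$ over two disjoint sets of $n'$ samples gives independent vectors $T,T'\sim\mathcal N(\mu,I/n')$. Let $\sigma=\operatorname{sgn}T$ and $\hat J=\{i:|T_i|\le2\theta/\nu\}$, and define

$$\hat u_i=|T_i|-\theta\quad(i\notin\hat J),\qquad \hat u_i=\Big(\frac1{|\hat J|}\sum_{j\in\hat J}\sigma_jT'_j\Big)_+\quad(i\in\hat J).$$

For each $K=K_{ij}$, compute $\hat\rho_K=\operatorname{dist}(\hat u,\lambda K)$ and the corresponding residual direction $\omega_K$. If some $\hat\rho_K$ is zero, output a constant classifier. Otherwise apply Lemma 2 to the types $\lambda A_i$ and the vectors $\sigma\omega_K$.

**Estimated margins are nearly valid.** For large $C$ we have $n'\ge4/\nu^2$ and $\tau\ge3\theta/\nu$. The event $G=\{\|T-\mu\|_\infty\le\theta\}$ has probability at least $1-\nu$. Put $u=\sigma\mu$. On $G$,

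$$\hat J\subseteq J,\qquad 0\le(1-\nu)u_i\le\hat u_i\le u_i\quad(i\notin\hat J).$$

On $\hat J$, before the positive part is taken, $\hat u$ equals $\Pi_{\hat J}u+\zeta\mathbf 1_{\hat J}/\sqrt{|\hat J|}$. Here $\zeta\sim\mathcal N(0,1/n')$ given $T$, and we set $\zeta=0$ if $\hat J$ is empty.

By (F2), $\omega_K$ is nonnegative, constant on $\hat J$, and zero wherever $\hat u$ is zero. So $\langle\omega_K,u\rangle\ge\langle\omega_K,\hat u\rangle-|\zeta|$ on $G$. Lemma 2 then gives

$$R_\mu(\hat f;\lambda\Delta)\le\sum_{i\le j}Q(\hat\rho_{K_{ij}}-|\zeta|).\tag{2}$$

This also holds for the constant classifier, because one summand is then at least $\frac12$.

**Estimated margins are large.** Fix $K$, let $\rho=\operatorname{dist}(\psi,K)$, and let $\omega^*$ be the residual direction of $\psi$. It is deterministic, nonnegative and constant on $J$. Put $W=\langle\omega^*,u\rangle$.

The function $a\mapsto1-2Q(\sqrt{n'}a)$ is increasing and concave on $[0,\infty)$. It vanishes at $0$ and is at least $1-\nu$ at $\tau$. Therefore

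$$\mathbb Eu_i=|\mu_i|\big(1-2Q(\sqrt{n'}|\mu_i|)\big)\ge(1-\nu)\phi_\tau(\mu)_i.$$

Also $\operatorname{Var}u_i\le4\mu_i^2Q(\sqrt{n'}|\mu_i|)\le2/n'$, and the $u_i$ are independent. Hence $\mathbb EW\ge(1-\nu)\langle\omega^*,\psi\rangle$ and $\operatorname{Var}W\le2/n'$.

On $G$ the vector $\omega^*$ is constant on $\hat J$, so $\langle\omega^*,\hat u\rangle\ge(1-\nu)W-|\zeta|$. By (F2),

$$\hat\rho_K\ge\langle\omega^*,\hat u\rangle-\lambda h_K(\omega^*)\ge\lambda\rho-|W-\mathbb EW|-|\zeta|.$$

By (F3), the corresponding summand of (2) contributes at most $Q(\rho)+\nu+2/\sqrt{n'}\le Q(\rho)+2\nu$ in expectation on $G$. The complement of $G$ adds at most $\nu$. Since $\lambda\ge1-\xi$, part (b) follows.

### B.2 MAKING THE WEAK FEATURES INDEPENDENT

We may assume $\mu\ge0$. Put $c=\tau\sqrt{nL}$, which is as small as we wish when $C$ is large. Put $b=(n+1)\tau^2$, so that $b\le2c^2/L\le1$.

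We bound the average error when a uniformly random signed permutation is applied to the coordinates in $J$. Let $T$ now be the average of $yx$ over all $n$ samples. Since $T$ is sufficient, the learner can be taken to be a randomized function of $T$. Its average error is then the expectation of a $[0,1]$-valued function of $T$ and the test example $(x,y)$.

Fix $y$. For $j\in J$, let $P_j$ be the law of $(T_i,x_i)$ when coordinate $i$ has parameter $\pm\mu_j$ with a fair sign. Its density relative to the law with parameter zero is

$$\cosh\big(\mu_j(nT_i+yx_i)\big)\,e^{-(n+1)\mu_j^2/2}.\tag{3}$$

This density is at least $e^{-b/2}$, and its second moment under the zero-parameter law is $\cosh((n+1)\mu_j^2)$. Writing $\bar P$ for the average of the $P_j$, we get

$$\chi^2(P_j\|\bar P)\le e^{b/2}\cosh b-1\le2b.$$

Reveal the coordinates in $J$ one at a time. Given the indices already assigned, with $r$ remaining, the next pair has law $\bar P_r$, the average of $P_j$ over the remaining indices. These form a uniformly random $r$-subset of $J$. The variance bound for sampling without replacement gives $\mathbb E\chi^2(\bar P_r\|\bar P)\le2b/r$.

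By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, the joint law has KL divergence at most $\sum_{r\le d}2b/r\le4c^2$ from $\bar P^{\otimes J}$. By Pinsker's inequality, replacing it with $\bar P^{\otimes J}$ changes the error by at most $2c$. We make this replacement.

### B.3 COUPLING ONE WEAK FEATURE

Let $v=|J|^{-1}\sum_{j\in J}\mu_j^2$, so that $\psi$ equals $s=v/\tau$ on $J$. If $J$ is empty or $v=0$, the weak coordinates of the two classes can be coupled to coincide, and this step is unnecessary.

By (3), given $T_i=t$ and $y$, the density of $x_i$ is proportional to $\exp(-x^2/2+g(x+ynt))$, where

$$g(z)=\log\frac1{|J|}\sum_{j\in J}\cosh(\mu_jz)\,e^{-(n+1)\mu_j^2/2},\qquad 0\le g''(z)\le v\,e^{b/2}\cosh(\tau z).$$

Choose $H=H(\xi)$ so that, with $S=H\sqrt L$, the event

$$\sqrt n\,|T_i|\le S\ \text{ and }\ |x_i|\le S\quad\text{for all }i\in J\tag{4}$$

has probability at least $1-\xi/2$. This is possible because these variables are mixtures of unit-variance Gaussians with means in $[-1,1]$.

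Condition on $T$ and on (4). By symmetry the labels stay balanced, and the coordinates stay independent given $y$. Let $q_\pm$ be the two resulting densities of $x_i$ on $[-S,S]$. Every argument $z$ of $g$ now satisfies $\tau|z|\le2Hc$. For small $c$ we therefore have $g''\le2v\le\frac12$ on this range.

Put $a=8\sqrt n\,Sv=8Hcs$. Whenever $x$ and $x+a$ lie in $[-S,S]$,

$$\frac{d}{dx}\log\frac{q_+(x+a)}{q_-(x)}=-a+g'(x+a+nt)-g'(x-nt)\le-a+2v(a+2\sqrt nS)\le0.$$

The ratio is infinite to the left of the common support and zero to its right. So it is nonincreasing, and $x_i^+-a$ is stochastically dominated by $x_i^-$. The same holds with the labels exchanged. The quantile coupling therefore satisfies

$$|x_i^+-x_i^-|\le a.\tag{5}$$

The function $F=\log(q_+/q_-)$ has $|F'|\le4v\sqrt nS=a/2$. Using (5),

$$\mathrm{KL}(q_+\|q_-)+\mathrm{KL}(q_-\|q_+)=\mathbb E[F(x_i^+)-F(x_i^-)]\le a^2/2.\tag{6}$$

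### B.4 ASSEMBLING THE ATTACK

Fix $K=K_{ij}$. Let $\rho=\operatorname{dist}(\psi,K)$, and let $\kappa$ be the projection of $\psi$ onto $K$. We may assume $\rho\le\rho_0=Q^{-1}(\xi)$, since otherwise the claim is trivial. By (F2), $\kappa$ has a constant value $\kappa_J\ge0$ on $J$.

- If $\kappa_J\ge s/2$, use (5) on every weak coordinate. For $8Hc\le1$, this gives $|x_i^+-x_i^-|\le2\kappa_J$.
- If $\kappa_J<s/2$, then $s\sqrt{|J|}\le2\rho_0$. By (6) and Pinsker's inequality, the weak coordinates can all be made to coincide, except with probability $8Hc\rho_0$.

Outside $J$, couple as in Lemma 1, so that $x^+-x^-=2\kappa$ there with probability at least $2Q(\rho)$. When both couplings succeed, $|x^+-x^-|\le2\kappa$, and hence $x^+-x^-\in2K$.

Apply Lemma 1 conditionally, and then undo the conditioning and the replacement of Appendix B.2. This gives

$$r_n(\mu;\Delta)\ge Q(\rho)-4Hc\rho_0-\xi/2-2c,$$

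which is at least $Q(\rho)-\xi$ for small $c$. ∎

## C SUFFICIENT DATA FOR THE ROUTER (THEOREM 2)

Appendix C.1 compares the effective means at two resolutions. Appendix C.2 turns the comparison into a sample bound.

### C.1 COMPARING TWO RESOLUTIONS

**Lemma 3.** *Let $A$ and $B$ be $\ell_p$ and $\ell_q$ balls with $p<q$. Let $K=(A+B)/2$, $\gamma=\gamma(p,q)$ and $0<\nu\le\frac14$. Suppose that*

$$0<\tau'\le\frac{\nu^4}6\,\tau D^{-\gamma/2},\qquad D=\max(1,\tau^2d).$$

*Write $\psi=\psi_\tau(\mu)$, $\psi'=\psi_{\tau'}(\mu)$ and $\rho'=\operatorname{dist}(\psi',(1-\nu)K)$. Then*

$$\min\{\operatorname{dist}(\mu,K),\ \operatorname{dist}(\psi,A),\ \operatorname{dist}(\psi,B)\}\le\frac{\rho'}{1-2\nu}+\nu.$$

*Proof.* Let $\epsilon_p,\epsilon_q$ be the radii, and let $J'\subseteq J$ be the weak sets at resolutions $\tau'$ and $\tau$.

**When the unresolved features are negligible.** Suppose that $\tau'\sqrt d\le\nu$ or $\tau'd^{1/q}\le\nu\epsilon_q/2$. Then $\tau'\mathbf 1$ has Euclidean norm at most $\nu$, or lies in $\nu K$. Since $|\mu|\le\psi'+\tau'\mathbf 1$, we get $\operatorname{dist}(\mu,K)\le\rho'+\nu$.

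Assume from now on that both inequalities fail. Failure of the first gives $\tau^2d>D^\gamma$, so $D=\tau^2d>1$ and $\gamma<1$. Consequently

$$q>t:=\max(2,p),\qquad\gamma=\max(2/q,1/t).$$

**The coordinates covered by $B$.** Write $\psi'=a+b+r$, with $a\in A/2$, $b\in B/2$ and $\|r\|_2=\rho'$. Define

$$U=J'\cup\{i:|b_i|>\nu|\mu_i|\},\qquad\lambda=\nu^2/3.$$

Outside $U$ we have $|\mu_i|\le(|a_i|+|r_i|)/(1-\nu)$. Failure of the second inequality gives

$$\|\mu\mathbf 1_U\|_q\le\tau'd^{1/q}+\frac{\epsilon_q}{2\nu}\le\frac{2\tau'd^{1/q}}{\nu^2}\le\lambda\tau D^{-\gamma/2}d^{1/q}\le\lambda\tau^{1-2/q}.\tag{7}$$

We use the following observation twice. If $2\le s\le\infty$, $0<\beta<1$, and all nonzero entries of $z$ exceed $\tau$ in absolute value, then

$$\|z\|_s\le\beta\tau^{1-2/s}\quad\Longrightarrow\quad\|z\|_2\le\beta.\tag{8}$$

Indeed, for finite $s$ we have $\|z\|_2^2\le\tau^{2-s}\|z\|_s^s\le\beta^s$, and for $s=\infty$ we must have $z=0$. In particular, the strong part of $U$ satisfies

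$$\|\mu\mathbf 1_{U\setminus J}\|_2\le\lambda.\tag{9}$$

The weak part $z=\mu\mathbf 1_{U\cap J}$ contributes $f=\Pi_J(z^2/\tau)$ to $\psi$. We claim that

$$\|f\|_t\le\lambda\tau^{1-2/t}.\tag{10}$$

If $q\le2t$, then $\|z\|_\infty\le\tau$ and (7) give

$$\|f\|_t\le\tau^{-1}\|z\|_{2t}^2\le\tau^{-1}\big(\tau^{2t-q}\|z\|_q^q\big)^{1/t}\le\lambda^{q/t}\tau^{1-2/t}.$$

If $q>2t$, then $\gamma=1/t$. We may assume that $J$ is nonempty, and Hölder's inequality with (7) gives

$$\|f\|_t=\frac{|J|^{1/t-1}\|z\|_2^2}\tau\le\frac{d^{1/t-2/q}\|z\|_q^2}\tau\le\lambda^2\tau(d/D)^{1/t}=\lambda^2\tau^{1-2/t}.$$

Both bounds imply (10). We now have

$$\psi\le\frac{\Pi_J|a|}{1-\nu}+\frac{\Pi_J|r|}{1-\nu}+|\mu|\mathbf 1_{U\setminus J}+f,\tag{11}$$

where the first term lies in $\frac23A$. There are three cases.

**Case 1: $p\le2$.** Here $\|f\|_2\le\lambda$. By (9) and (11), $\operatorname{dist}(\psi,A)\le\rho'/(1-\nu)+2\lambda$.

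**Case 2: $p>2$ and $\epsilon_p\ge3\lambda\tau^{1-2/p}$.** Here $f\in A/3$. By (9) and (11), $\operatorname{dist}(\psi,A)\le\rho'/(1-\nu)+\lambda$.

**Case 3: $p>2$ and $\epsilon_p<3\lambda\tau^{1-2/p}$.** Let $V=\{i\notin J:|a_i|>\nu|\mu_i|\}$. Then $\|\mu\mathbf 1_V\|_p\le\epsilon_p/(2\nu)$, so (8) gives $\|\mu\mathbf 1_V\|_2\le\nu/2$. Outside $J\cup U\cup V$ we have $|\mu_i|\le|r_i|/(1-2\nu)$.

On $J$, (F1) gives $\psi\le\Pi_J|a|+\Pi_J|b|+\Pi_J|r|$. Restricted to $J$, the first two terms are multiples of $\mathbf 1_J$ lying in $A/2$ and $B/2$. Their sum is at most twice the larger one, so it lies in $A$ or in $B$. Together with (9), this yields

$$\min\{\operatorname{dist}(\psi,A),\operatorname{dist}(\psi,B)\}\le\frac{\rho'}{1-2\nu}+\lambda+\frac\nu2.$$

In each case the additive term is at most $\nu$. ∎

### C.2 COUNTING SAMPLES

Let $\nu=\xi/4$, and let $C_1\ge1$ be the constant of Theorem 1 at accuracy $\nu$. Set

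$$\tau^2=\frac1{C_1mL},\qquad\tau'=\frac{\nu^4}6\,\tau\,(d/m)^{-\gamma/2}.$$

Theorem 1(a), applied to each type separately, gives $Q(\operatorname{dist}(\psi_\tau(\mu),A_i))\le\bar r+\nu$. Lemma 1 gives $Q(\operatorname{dist}(\mu,K_{ij}))\le\bar r$.

For $i<j$, Lemma 3 applies because $D\le d/m$ and $\gamma(p_i,p_j)\le\gamma$. For $i=j$ we use (1). In both cases (F3) yields

$$Q\big(\operatorname{dist}(\psi_{\tau'}(\mu),(1-\nu)K_{ij})\big)\le\bar r+3\nu.$$

Run the learner of Theorem 1(b) on the types $(1-\nu)A_i$ at accuracy $\nu$. It needs $n\ge C_1L/\tau'^2=O_\xi(L^2m^{1-\gamma}d^\gamma)$ samples. Its error against $(1-\nu)^2\Delta\supseteq(1-\xi)\Delta$ is at most $\binom{k+1}2(\bar r+4\nu)$. ∎

## D NECESSARY DATA FOR THE ROUTER (THEOREM 3 AND PROPOSITION 4)

Appendix D.1 reduces Theorem 3 to conditions on blocks of coordinates. Appendices D.2 and D.3 treat the two terms in $\gamma(p,q)$. Appendix D.4 proves Proposition 4.

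### D.1 BLOCKS OF FEATURES

Fix $\rho\ge1$ with $Q(\rho)\le\xi/4$. Let $C_0\ge4\rho^2$ be an integer at least as large as the constant of Theorem 1 at accuracy $\xi/2$. Take $m\ge C_0$ and $\tau^2=C_0L/m$, so that $\tau\sqrt m\ge2\rho$.

Say that a block of $N$ coordinates, each at least $\theta$, *withstands* the $\ell_t$ ball $A'$ of radius $\epsilon$ if

$$\theta\sqrt N\ge2\rho\quad\text{and}\quad\theta N^{1/t}\ge4\epsilon.$$

If a vector $u$ contains such a block and $w$ is its normalized indicator, then $\langle w,u\rangle-h_{2A'}(w)\ge\theta\sqrt N/2\ge\rho$. This has two consequences.

- If a block of $\psi_\tau(\mu)$ withstands $A'$, then $r_m(\mu;A')\le\xi$, by Theorem 1(b) applied to $2A'$.
- If a single block of $\mu$ withstands both $A$ and $B$, then $\operatorname{sgn}\langle w,\cdot\rangle$ satisfies item 2 of Theorem 3.

Let $R=d/m$. Both instances consist of sparse blocks of total size $O(m)$ and a *dense block* filling the remaining coordinates. The height $\beta$ of the dense block and a second resolution $\tau'$ are given by

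$$\beta=\Gamma\tau R^{-\gamma/2},\qquad\tau'=\Gamma'\sqrt L\,\beta.$$

We choose the constants $\Gamma$ and $\Gamma'$ large, in that order. We then take $R$ large enough that $\beta\le\tau$ and the dense block has at least $d/2$ coordinates.

For item 3 it suffices to prove

$$\operatorname{dist}\big(\phi_{\tau'}(\mu),\ (A+B)/(2\Lambda)\big)\le\xi.\tag{12}$$

Indeed, (F1) and Theorem 1(a) then give error at least $Q(\xi)-\xi/2\ge\frac12-\xi$ whenever $n\le1/(C_0L\tau'^2)$. This threshold is a constant multiple of $mR^\gamma/L^3$. In verifying (12), we use that $\phi_{\tau'}(\mu)\le|\mu|$ everywhere, and $\phi_{\tau'}(\mu)\le\beta/(\Gamma'\sqrt L)$ on the dense block.

### D.2 THE CASE $\gamma=\min(1,2/q)$

Choose an integer $M$ with $M^{1/p-1/q}\ge128\Lambda^2$, and put $H=16\Lambda M^{1/q}$. The first sparse block has $m$ coordinates of height $2H\tau$. The second has $Mm$ coordinates of height $2\tau$. The radii are

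$$\epsilon_p=4\Lambda H\tau m^{1/p},\qquad\epsilon_q=8\Lambda\tau(Mm)^{1/q}.$$

**Specialists.** Both sparse blocks are unchanged in $\psi_\tau(\mu)$. The first withstands $B$ by the choice of $H$. The second withstands $A$ by the choice of $M$.

**Joint robustness.** For $t\in\{2,p,q\}$ we have $\gamma/2\le1/t$, so $\beta(d/2)^{1/t}\ge\Gamma\tau m^{1/t}/2$. For large $\Gamma$, the dense block of $\mu$ withstands both balls.

**Router.** The first block lies in $A/(2\Lambda)$ and the second in $B/(4\Lambda)$. If $q\ge2$, the dense block of $\phi_{\tau'}(\mu)$ has $\ell_q$ norm at most $\Gamma\tau m^{1/q}/\Gamma'$, so it lies in $B/(4\Lambda)$ for large $\Gamma'$. If $q<2$, its Euclidean norm is at most $\Gamma\sqrt{C_0}/\Gamma'\le\xi$. Either way (12) holds.

### D.3 THE CASE $\gamma=\min(1/2,1/p)>2/q$

There is one sparse block, with $m$ coordinates of height $2\tau$. The radii are

$$\epsilon_p=4\Lambda\tau m^{1/p},\qquad\epsilon_q=\tfrac18\beta d^{1/q}=\tfrac18\Gamma\tau m^{1/q}R^{1/q-\gamma/2}.$$

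**Specialists.** Since $1/q<\gamma/2$, the sparse block withstands $B$ for large $R$. In $\psi_\tau(\mu)$ the dense block has height $\beta^2/\tau=\Gamma^2\tau R^{-\gamma}$. For $t\in\{2,p\}$ we have $\gamma\le1/t$, so its $\ell_t$ norm is at least $\Gamma^2\tau m^{1/t}/2$. It therefore withstands $A$ for large $\Gamma$.

**Joint robustness.** The dense block of $\mu$ has height $\beta\ge\beta^2/\tau$, so it also withstands $A$. It withstands $B$ by the choice of $\epsilon_q$.

**Router.** The sparse block lies in $A/(2\Lambda)$. For $\Gamma'\ge16\Lambda$, the dense block of $\phi_{\tau'}(\mu)$ lies in $B/(2\Lambda)$. So (12) holds, and Theorem 3 is proved. ∎

### D.4 REMOVING THE TOLERANCE IN THE RADII

Take $m=C_0$, so that $\tau=\sqrt L$. Let $d=2N+1$ and $\eta=2\rho/\sqrt N$. For $s\in\{\pm1\}^N$, set

$$\mu=(20\tau,\ 2\tau+s_1\eta,\ 2\tau-s_1\eta,\ \dots,\ 2\tau+s_N\eta,\ 2\tau-s_N\eta),\qquad\epsilon_1=36\tau,\quad\epsilon_\infty=4\tau.$$

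These means are permutations of one another.

**Specialists and joint robustness.** For large $d$ we have $\psi_\tau(\mu)=\mu$. The first coordinate withstands $B$ and the other coordinates withstand $A$, so both specialists are learnable from $m$ samples.

Let $w$ be the indicator of the first coordinate together with the $N$ coordinates equal to $2\tau+\eta$. With $K=(A+B)/2$,

$$\frac{\langle w,\mu\rangle-h_K(w)}{\|w\|_2}=\frac{N\eta}{\sqrt{N+1}}\ge\rho.$$

Lemma 2 now gives $R^*_\mu(A\cup B)\le3Q(\rho)\le\xi$.

**Router.** Put $a=(18\tau,0,\dots,0)$ and $b=2\tau\mathbf 1$. The adversary adds $-2a\in A$ to positive examples and $2b\in B$ to negative ones. The attacked input then has law $\mathcal N(b-a+y(\mu-a-b),I)$.

The vectors $a$ and $b$ do not depend on $s$. So any robust learner yields an ordinary learner, with no larger error, for the mean $\mu-a-b$. Rotate each pair of coordinates by $45^\circ$ and discard the pure-noise coordinates, which a learner can simulate. The mean becomes $\sqrt2\,\eta s\in\mathbb R^N$.

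At resolution $\tau'=8\rho^2/(\xi\sqrt N)$, its effective mean has Euclidean norm at most $2\eta^2\sqrt N/\tau'=\xi$. Theorem 1(a), with the single type $\{0\}$, gives error at least $\frac12-\xi$ for all $n\le1/(C_0L\tau'^2)$. This threshold is $\Omega_\xi(d/L)$. ∎
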